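# Ill-Conditioned Time Varying Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Gaussian graph can be learned from identically distributed data however close to singular the distribution is. We show that this fails when the inverse covariance matrix varies smoothly in time, and we find the exact price. For $\beta$-smooth graphs of bounded degree in high dimensions, ill conditioning costs nothing until the variance inflation factors reach $(n/\log p)^{\beta}$, and it makes consistent estimation impossible once they reach $(n/\log p)^{2\beta}$. We determine the minimax rate over the whole range. If only the edge weights move, the threshold for consistency is larger by a power of $n$ that depends on the degree.

## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent centered Gaussian vectors in $\mathbb R^p$, observed at times $t_k=k/n$. Write $\Sigma(t)$ for the covariance at time $t$ and $\Theta(t)$ for its inverse. The nonzero off-diagonal entries of $\Theta(t)$ are the edges of a graph $G(t)=(V,F(t))$. Zhou, Lafferty and Wasserman [ZLW08] proposed to estimate $\Theta(t_0)$ by running the graphical lasso on a kernel average of the matrices $Z_kZ_k^T$. For twice differentiable paths they obtained an error of $n^{-1/3}$ per nonzero entry, up to logarithms, and pointed to local linear smoothing as a way to reach $n^{-2/5}$. Recovery of the graph was proved in [KX11]. The exponent $2/5$ is attained in [WK14] and shown to be minimax in [LKL18]; see also [CXW13].

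These results rest on regularity assumptions for $\Sigma(t)$. In [ZLW08], the passage from a smooth $\Theta$ to a smooth $\Sigma$ uses a constant bound $S_0$ on the standard deviations. When the conditional variances are of order one, $S_0^2$ is essentially the largest variance inflation factor, and it is huge as soon as two variables nearly track each other. For iid data no such bound is needed. A graph of degree $d$ whose edges have partial correlations of size at least $\kappa$ can be recovered from $O(d\kappa^{-2}\log p)$ samples, whatever the condition number [MVL20].

We show that for time varying graphs the bound cannot be removed, and we find how far it can be relaxed. For entries with $\beta$ derivatives and a fixed degree bound $d$, our results are as follows.

(i) For $d\ge4$ and $p\ge n^{1+\epsilon}$, the minimax entrywise error for $\Theta(t_0)$ has order
$$\min\Big\{1,\ \Big(\frac{\log p}{n}\Big)^{\frac{\beta}{2\beta+1}}+S_0^{\frac{2}{2\beta+1}}\Big(\frac{\log p}{n}\Big)^{\frac{2\beta}{2\beta+1}}\Big\}.$$
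This is also the order of the minimax Frobenius error divided by $\sqrt p$, and of the edge strength needed to recover $G(t_0)$.

(ii) If the edge set is constant and its weights stay away from zero, the threshold for consistent estimation moves from $S_0\asymp(n/\log p)^\beta$ to $S_0\asymp n^\beta(n/\log p)^{1/d}$.

(iii) The kernel smoothed graphical lasso is inconsistent once $S_0/n\to\infty$, however smooth the path.

To our knowledge these are the first results showing that smooth drift makes a conditioning assumption necessary.

## 2 The Model and Method

Fix $\beta>0$ and an integer $d\ge1$, and let $\ell=\lceil\beta\rceil-1$. We observe independent $Z_k\sim N(0,\Sigma(t_k))$, where $n,p\ge2$. Let $\mathcal M(S_0)$ be the set of positive definite paths that satisfy the following for all $i,j$ and all $s,t\in[0,1]$.

**A1.** $1/2\le\theta_{ii}(t)\le2$.

**A2.** $|\theta_{ij}^{(\ell)}(s)-\theta_{ij}^{(\ell)}(t)|\le|s-t|^{\beta-\ell}$.

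**A3.** Every vertex of $G(t)$ has at most $d$ neighbors.

**A4.** $\sigma_{ii}(t)\le S_0^2$.

Here $S_0\ge4$ may grow with $n$. Assumption A1 fixes the units, so a large $S_0$ reflects near collinearity. With $\beta=2$, assumptions A2–A4 are a bounded degree version of those in Section 7 of [ZLW08]. A condition number of at most $S_0^2/2$ implies A4, and all our examples have condition number $O(S_0^2)$. The results can therefore also be read in terms of the condition number.

Fix $t_0\in[0,1]$ and define
$$\Lambda=\log(np),\qquad r_n=(\Lambda/n)^{\frac{\beta}{2\beta+1}},\qquad \delta_n=S_0^{\frac{2}{2\beta+1}}r_n^2,\qquad \psi_n=\min\{1,r_n+\delta_n\}.$$

The estimator fits $\Theta$ on short blocks and then averages a bias corrected fit over a longer window. Let $c_0$ be a small constant. If $r_n+\delta_n>c_0$, we output the identity matrix. Otherwise set
$$m=\lceil\Lambda/\delta_n\rceil,\qquad L=m\lceil\Lambda/(mr_n^2)\rceil.$$
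Since $\delta_n\ge r_n^2$ and $\delta_n^{2\beta+1}=S_0^2(\Lambda/n)^{2\beta}$, we have
$$\Lambda\le m\delta_n\le2\Lambda,\qquad S_0^2(m/n)^{2\beta}\le C\delta_n,\qquad \Lambda/L\le r_n^2,\qquad L/n\le3r_n^{1/\beta}\le1.\tag{1}$$

Choose a window $J$ of $L$ consecutive indices with $|t_k-t_0|\le L/n$. Take local polynomial weights $w_k$, $k\in J$, so that $|w_k|\le C/L$ and $\sum_kw_kP(t_k)=P(t_0)$ for all polynomials $P$ of degree at most $\ell$. Cut $J$ into blocks of $m$ consecutive indices.

Let $\mathcal P_i$ be the set of $\mathbb R^p$-valued polynomials of degree at most $\ell$ with at most $d$ nonzero coordinates besides the $i$th. On each block $I$, compute
$$\hat a^i=\arg\min_{a\in\mathcal P_i}\sum_{k\in I}\Big\{\tfrac12\big(a(t_k)^TZ_k\big)^2-a_i(t_k)\Big\}.\tag{2}$$
The quadratic part is almost surely positive definite on each support, so a minimizer exists. Write $\hat a^i_k$ for the fitted vector at $t_k$, and put
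$$\tilde\theta_{ij}=\sum_{k\in J}w_k\Big\{\hat a^i_{kj}+\hat a^j_{ki}-(Z_k^T\hat a^i_k)(Z_k^T\hat a^j_k)\Big\}.\tag{3}$$
Finally, $\hat\Theta$ keeps the entries with $|\tilde\theta_{ij}|>C_0\psi_n$ and sets the others to zero. Let $\hat F$ be its edge set. The computation takes $O(np^{d+1})$ operations.

The loss in (2) is the score matching loss [Hyv05, LL15]. Formula (3) is a time varying form of the correction $2A-A\hat SA$ of [JvdG15].

### 2.1 Notation

Unless stated otherwise, the constants $c,C$ depend only on $\beta$ and $d$. We write $|W|_\infty$, $\|W\|_2$ and $\|W\|_F$ for the largest absolute entry, the operator norm and the Frobenius norm of a matrix $W$. The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$th coordinate vector.

Let $\theta^i(t)$ be the $i$th column of $\Theta(t)$, and let $\xi_k=\Theta(t_k)Z_k$. Thus $\xi_k\sim N(0,\Theta(t_k))$ and $\mathbf E\,\xi_kZ_k^T=I_p$. For a block $I$, numbers $u_k$ and vectors $v_k=v(t_k)$, define
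$$\|v\|_I^2=\sum_{k\in I}(v_k^TZ_k)^2,\qquad T_i(u,v)=\sum_{k\in I}u_k\big(\xi_{ki}\,v_k^TZ_k-v_{ki}\big).$$

We use Bernstein's inequality in the following form. Suppose $(A_k,B_k)$, $k\le m$, are independent centered Gaussian pairs with $\mathbf EA_k^2\,\mathbf EB_k^2\le\sigma^2$. Then for $1\le x\le m$,
$$\mathbf P\Big(\Big|\sum_k(A_kB_k-\mathbf EA_kB_k)\Big|>C\sigma\sqrt{mx}\Big)\le2e^{-x}.\tag{4}$$

## 3 Consistency and Sparsistency

In this section we bound the error of $\hat\Theta$. No relation between $p$ and $n$ is assumed.

**Theorem 1.** *There are constants $c_0,C_0,C$ such that for every path in $\mathcal M(S_0)$, with probability at least $1-(np)^{-3}$,*
$$\max\Big\{|\hat\Theta-\Theta(t_0)|_\infty,\ \|\hat\Theta-\Theta(t_0)\|_2,\ p^{-1/2}\|\hat\Theta-\Theta(t_0)\|_F\Big\}\le C\psi_n.$$
*On the same event $\hat F\subseteq F(t_0)$, and $\hat F$ contains every edge with $|\theta_{ij}(t_0)|>C\psi_n$.*

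A vertex may have many different neighbors within one block. We therefore check first that $\mathcal P_i$ contains a good approximation to $\theta^i$. For almost every $t$, this is the observation of [ZLW08, Section 7] that derivatives inherit sparsity.

**Lemma 2.** *For every $t\in[0,1]$, the Taylor polynomial of $\theta^i$ of degree $\ell$ at $t$ belongs to $\mathcal P_i$.*

*Proof.* Choose points $s_\nu\to t$, $s_\nu\ne t$, at which $i$ has one and the same neighborhood $A$. For $j\notin A\cup\{i\}$ we have $\theta_{ij}(s_\nu)=0$. By A2, the Taylor polynomial $P$ of $\theta_{ij}$ then satisfies $|P(s_\nu)|\le|s_\nu-t|^\beta$. Since $\beta>\ell$, this forces $P=0$. $\square$

*Proof of Theorem 1.* All entries of $\Theta$ are at most 2 in absolute value, so the theorem is trivial if $r_n+\delta_n>c_0$. Assume otherwise, so that $m\ge\Lambda/c_0$.

On a block $I$, let $b^i$ be the Taylor polynomial of $\theta^i$ at the first time in $I$. Put
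$$R^i=b^i-\theta^i,\qquad v^i=\hat a^i-b^i,\qquad \Delta^i=v^i+R^i=\hat a^i-\theta^i.$$
By Lemma 2 and A3, each vector $R^j_k$ has at most $2d+1$ nonzero entries, each of size at most $(m/n)^\beta$. Hence A4 and (1) give
$$\operatorname{Var}(Z_k^TR^j_k)\le C\delta_n.$$
This is the only use of A4. Also, $v^j$ is a polynomial with at most $2d+1$ nonzero coordinates.

Let $u$ be either the constant sequence 1 or the sequence $w_k/\max_{k'}|w_{k'}|$. Apply (4) to $R^j$ and Lemma 7 of Section 5 to $v^j$, with $x$ a large multiple of $\Lambda$. This is allowed when $c_0$ is small. Take a union bound over blocks, vertices and supports. With probability at least $1-\frac12(np)^{-3}$, for all $I,i,j$ and both choices of $u$,
$$\|R^j\|_I^2\le C\Lambda,\qquad |T_i(u,R^j)|\le C\Lambda,\qquad |T_i(u,v^j)|\le C\sqrt\Lambda\,\|v^j\|_I.\tag{5}$$

Up to a term free of $a$, the objective in (2) equals $\frac12\|a-\theta^i\|_I^2+T_i(1,a-\theta^i)$. Comparing $\hat a^i$ with $b^i$ gives
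$$\tfrac12\|\Delta^i\|_I^2\le\tfrac12\|R^i\|_I^2+|T_i(1,v^i)|\le C\Lambda+C\sqrt\Lambda\,\|\Delta^i\|_I.$$
Thus $\|\Delta^i\|_I$ and $\|v^i\|_I$ are at most $C\sqrt\Lambda$. Using (5) again,
$$\|\Delta^i\|_I\|\Delta^j\|_I\le C\Lambda,\qquad |T_i(u,\Delta^j)|\le C\Lambda.\tag{6}$$

Since $Z_k^T\hat a_k^i=\xi_{ki}+Z_k^T\Delta_k^i$, the expression in braces in (3) equals
$$\begin{aligned}\theta_{ij}(t_k)&-\big(\xi_{ki}\xi_{kj}-\theta_{ij}(t_k)\big)-\big(\xi_{ki}Z_k^T\Delta^j_k-\Delta^j_{ki}\big)\\&-\big(\xi_{kj}Z_k^T\Delta^i_k-\Delta^i_{kj}\big)-(Z_k^T\Delta^i_k)(Z_k^T\Delta^j_k).\end{aligned}$$
Multiply by $w_k$ and sum over $J$. The first term gives $\theta_{ij}(t_0)$ up to an error $C(L/n)^\beta\le Cr_n$. By (4), the second contributes at most $C\sqrt{\Lambda/L}\le Cr_n$ for all $i,j$, with probability at least $1-\frac12(np)^{-3}$. By (6) and the Cauchy–Schwarz inequality, the last three contribute at most $C\Lambda/L$ per block. There are $L/m$ blocks, so their total is at most $C\Lambda/m\le C\delta_n$.

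Hence $|\tilde\Theta-\Theta(t_0)|_\infty\le C_0\psi_n$ for a suitable $C_0$. After thresholding, each row of the error matrix has at most $d+1$ nonzero entries, each of size at most $2C_0\psi_n$. All the assertions follow. $\square$

**Remark 3.** We have $\delta_n\le r_n$ exactly when $S_0\le(n/\Lambda)^{\beta/2}$, and $\psi_n\to0$ exactly when $S_0=o((n/\Lambda)^\beta)$. For $\beta=2$, the rate $(\Lambda/n)^{2/5}$ thus survives until $S_0\asymp n/\Lambda$, and consistency survives until $S_0\asymp(n/\Lambda)^2$.

## 4 A Matching Lower Bound

In this section we show that neither term of $\psi_n$ can be improved.

**Theorem 4.** *Let $d\ge4$ and $\epsilon>0$. There are $c>0$ and $p_0$, depending only on $\beta$ and $\epsilon$, with the following property. Suppose $p\ge\max\{p_0,n^{1+\epsilon}\}$. Then there is a prior on $\mathcal M(S_0)$ under which every edge of $G(t_0)$ has $|\theta_{ij}(t_0)|\ge c\psi_n$, and all estimators $\hat F,\hat\Theta$ satisfy*
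$$\mathbf P\big(|\hat F\,\triangle\,F(t_0)|\ge cp\big)\ge\tfrac12,$$
$$\mathbf P\Big(|\hat\Theta-\Theta(t_0)|_\infty\ge c\psi_n\ \text{ and }\ \|\hat\Theta-\Theta(t_0)\|_F\ge c\sqrt p\,\psi_n\Big)\ge\tfrac12.$$

The idea is that a variable of very large variance can act as a confounder through a very weak edge. Smoothness allows such an edge to appear and vanish quickly. We replace each confounder before it can be identified, and arrange for the confounders to cancel the correlation produced by a true edge. For iid data, undetectable weak edges underlie the lower bound of [RSZZ15], where their effect grows with the degree. Here it is driven by $S_0$.

We need the following bound on mutual information. Its proof, in Appendix A, uses the cycle computation of [KN22]; see also [WXY20].

**Lemma 5.** *Let $\pi$ be a uniform permutation of $\{1,\dots,q\}$. Given $\pi$, let $(A_{ka},B_{k\pi(a)})$, for $k\le m$ and $a\le q$, be independent standard bivariate normal pairs with correlations $\rho_k\in(-1,1)$. Then*
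$$I(A;B)\le(1+\log q)\prod_k(1-\rho_k^2)^{-1}.$$

Fix a $C^\infty$ function $\phi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{b\in\mathbb Z}\phi(x-b)^2=1$. In particular $\phi(0)=1$. We will check A2 by the following scaling fact. If $H$ and its first $\ell+1$ derivatives are bounded by $\gamma$ on $\mathbb R$, then
$$t\mapsto\text{const}+H(t/h)\ \text{ satisfies A2 whenever }\ 2\gamma\le h^\beta.\tag{7}$$

### 4.1 Proof of Theorem 4

Let $q=\lfloor p/6\rfloor$ and $M^2=S_0^2-1$. We use vertices $X_a,Y_a,U^s_a,\bar U^s_a$, where $a\le q$ and $s\in\{0,1\}$. Any remaining vertices are independent standard normals. At each time the variables $U^s_a\sim N(0,M^2)$ and $\bar U^s_a-U^s_a\sim N(0,1)$ are all independent.

The unknown parameter is a uniform permutation $\pi$. Put
$$W_a=\frac{X_a+Y_{\pi(a)}}{\sqrt2},\qquad \bar W_a=\frac{X_a-Y_{\pi(a)}}{\sqrt2}.$$
The $\bar W_a$ are independent standard normals, independent of $(W,U,\bar U)$. The law of $W$ is specified below.

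Let $P_\pi$ be the law of the data given $\pi$. Let $Q$ be the law under which all $X_a,Y_a$ are independent standard normals, independent of $(U,\bar U)$. Note that $Q$ does not depend on $\pi$. In each of two cases we will show that, for $p\ge p_0$,
$$\mathrm{KL}(P_\pi\|Q)\le\tfrac18\,q\log q.\tag{8}$$

**Case 1: $\delta_n\ge r_n$.** For a small constant $c_2\le1/2$, set
$$c_1=\frac{\epsilon}{16(1+\epsilon)},\qquad \delta=c_2\min\{1,\delta_n\},\qquad h=\frac{c_1\log p}{n\delta},\qquad \gamma=\frac{\sqrt\delta}{M}.$$
Let $\phi_b(t)=\phi((t-t_0)/h-b)$. As part of the prior, draw further independent uniform permutations $\pi_b$, one for each integer $b\ne0$. At time $t$, let
$$W_a=\sqrt{1-\delta}\,\zeta_a+D_a,\qquad D_a=\gamma\sum_{b\ne0}\phi_b(t)\,U^{\,b\bmod2}_{\pi_b(a)},\tag{9}$$
where the $\zeta_a$ are fresh standard normals.

**Claim 6.** *For small $c_2$, these paths lie in $\mathcal M(S_0)$. The edges at $t_0$ are the pairs $\{U^s_a,\bar U^s_a\}$ and $\{X_a,Y_{\pi(a)}\}$, and all have $|\theta_{ij}(t_0)|\ge\delta/2$.*

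*Proof.* On these $6q$ vertices, the quadratic form of $\Theta(t)$ is
$$\sum_a\Big\{\bar W_a^2+\frac{(W_a-D_a)^2}{1-\delta}\Big\}+\sum_{s,a}\Big\{\frac{(U_a^s)^2}{M^2}+(\bar U_a^s-U_a^s)^2\Big\}.$$
At any time, at most one $b$ of each parity has $\phi_b(t)\ne0$. So $X_a$ and $Y_a$ have at most three neighbors. A vertex $U^s_a$ has at most four: its partner $\bar U^s_a$, one $X$, one $Y$, and one $U^{1-s}$. The diagonal entries lie in $[1,2]$, and the largest variance is $M^2+1=S_0^2$.

Each entry of $\Theta(t)$ is a constant plus a combination of the functions $\phi_b$, $\phi_b^2$ and $\phi_b\phi_{b+1}$, with coefficients of size at most $2\gamma$. Since $\Lambda\le2\log p$,
$$\gamma^2h^{-2\beta}=\frac{\delta^{2\beta+1}}{M^2}\Big(\frac{n}{c_1\log p}\Big)^{2\beta}\le2c_2^{2\beta+1}(2/c_1)^{2\beta}.$$
So A2 follows from (7) when $c_2$ is small. At $t_0$ all $D_a$ vanish, and the entry of $\{X_a,Y_{\pi(a)}\}$ is $\delta/(2(1-\delta))$. $\square$

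We now prove (8). Fix $\pi$, and let $W$ and $U$ collect the corresponding variables at all times. Then
$$\mathrm{KL}(P_\pi\|Q)=\mathrm{KL}\big(\mathcal L(W)\,\|\,N(0,I_{nq})\big)+I(W;U).$$
Each $\phi_b$ is nonzero at no more than $\bar m=2nh+1$ sampling times, and $\delta\bar m\le2c_1\log p+1$.

Whatever the $\pi_b$ are, the entries of $W$ are independent with variances $1-\delta\phi_0(t_k)^2$. Since $-x-\log(1-x)\le x^2$ on $[0,1/2]$, the first term is at most $q\bar m\delta^2/2\le q(c_1\log p+1)$.

For the second term, split the noise in (9) into two independent halves and write $W=W^0+W^1$. Here $W^s$ contains one half of the noise and the terms with $b\equiv s\pmod 2$. By data processing, $I(W;U)\le I(W^0,W^1;U)$.

For each $b\ne0$, consider $(W^s,U^s)$ with $s=b\bmod2$, restricted to the sampling times at which $\phi_b\ne0$. These pieces are independent of each other, and at most $2n$ of them are nonempty. All remaining coordinates are independent and contribute no information. After standardization, each piece has the form of Lemma 5, with
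$$(1-\rho_k^2)^{-1}=1+\frac{2\delta\phi_b(t_k)^2}{1-\delta}\le e^{4\delta}.$$
Therefore
$$I(W;U)\le2n\,e^{4\delta\bar m}(1+\log q)\le2e^4\,np^{8c_1}(1+\log q)\le2e^4p^{1-8c_1}(1+\log q),$$
where the last step uses $n\le p^{1/(1+\epsilon)}=p^{1-16c_1}$. As $c_1<1/16$, this proves (8) for large $p$.

**Case 2: $\delta_n<r_n$.** Here the usual bump construction suffices. Set $\delta=c_2\min\{1,r_n\}$ and $h=r_n^{1/\beta}$. Let the $W_a$ be independent of each other and of $(U,\bar U)$, with variance $\{1+\delta\phi((t-t_0)/h)\}^{-1}$. By (7), the conclusions of Claim 6 hold. Since $nhr_n^2=\Lambda$,
$$\mathrm{KL}(P_\pi\|Q)\le q(2nh+1)\delta^2/4\le c_2^2\,q\,(2\Lambda+1)/4.$$
This gives (8) for small $c_2$.

**Conclusion.** Call $\hat F$ successful if $|\hat F\triangle F(t_0)|\le q/4$. If one fixed edge set is successful for two permutations, then they differ in at most $q/4$ places. So when the data are drawn from $Q$, independently of $\pi$, the success probability is at most $2^qq^{q/4}/q!\le q^{-q/2}$ for large $q$. Fano's inequality and (8) give
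$$\mathbf P(\text{success})\le\frac{\frac18q\log q+\log2}{\frac12q\log q}\le\frac12.$$

Given $\hat\Theta$, apply this to the set of pairs $i<j$ with $|\hat\theta_{ij}|>\delta/4$. Each wrongly classified pair is an entry with error at least $\delta/4$. Since $\delta\ge c_2\psi_n/2$ in both cases, the theorem follows. $\square$

## 5 Large Deviation Inequalities

We now prove the inequality used in (5). When $S_0$ is large, the covariances $\Sigma(t_k)$ within a block need not be comparable to each other. The bound is therefore stated in the empirical norm, and its constants do not involve $S_0$.

**Lemma 7.** *Fix a block $I$ of $m$ consecutive indices, a vertex $i$, a set $A$ of at most $2d+1$ vertices, and numbers $|u_k|\le1$. Let $1\le x\le cm$. With probability at least $1-Ce^{-x}$,*
$$|T_i(u,v)|\le C\sqrt x\,\|v\|_I$$
*for all vector polynomials $v$ of degree at most $\ell$ supported on $A$.*

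*Proof.* Let $\alpha_k=\theta_{ii}(t_k)^{-1/2}$ and $g_k=\alpha_k\xi_{ki}\sim N(0,1)$. The vector $\tilde Z_k=Z_k-\alpha_kg_ke_i$ is uncorrelated with $g_k$, hence independent of it. Condition on all the $\tilde Z_k$. With $P_k=v_{ki}$ and $y_k=v_k^T\tilde Z_k$, we have
$$v_k^TZ_k=\alpha_kg_kP_k+y_k,\qquad T_i(u,v)=\sum_ku_kP_k(g_k^2-1)+\sum_k\frac{u_k}{\alpha_k}y_kg_k.$$

The vectors $P$ and $y$ range over fixed subspaces of $\mathbb R^m$ of dimension at most $C$. Because $P$ is a polynomial of bounded degree on an equispaced grid, $\max_k|P_k|\le C\|P\|/\sqrt m$. Apply (4) and the Gaussian tail bound to the elements, and pairs of elements, of orthonormal bases of these subspaces. By linearity, with probability at least $1-Ce^{-x}$, for all $P$ and $y$,
$$|T_i(u,v)|\le C\sqrt x\,(\|P\|+\|y\|),$$
$$\Big|\sum_k\alpha_k^2P_k^2(g_k^2-1)\Big|\le C\sqrt{\frac xm}\,\|P\|^2,\qquad \Big|\sum_k\alpha_kP_ky_kg_k\Big|\le C\sqrt{\frac xm}\,\|P\|\|y\|.$$
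Since $\alpha_k^2\ge1/2$, the last two bounds give $\|v\|_I^2\ge\frac14(\|P\|^2+\|y\|^2)$ when $c$ is small. Substituting this in the first bound proves the lemma. $\square$

## 6 Graphs with Fixed Edges

The construction in Section 4 depends on edges that come and go. In this section only the weights move. Fix $0<\kappa\le1/6$. Let $\mathcal M_{\rm fix}(S_0)$ consist of the paths in $\mathcal M(S_0)$ that also satisfy:

**A5.** The edge set $F$ does not depend on $t$, and $|\theta_{ij}(t)|\ge\kappa$ for all edges and all $t$.

**Theorem 8.** *Let $n\to\infty$ with $p\ge d+1$ and $\log p=o(n)$. Put $S_r^*=n^\beta(n/\log p)^{1/r}$.*

*(a) If $S_0/S_d^*\to0$, there are estimators with $\mathbf P(\hat F=F)\to1$ and $|\hat\Theta-\Theta(t_0)|_\infty\stackrel P\to0$, uniformly over $\mathcal M_{\rm fix}(S_0)$.*

*(b) If $S_0/S_d^*\to\infty$, then for large $n$ every estimator has $\mathbf P(|\hat\Theta-\Theta(t_0)|_\infty\ge1/6)\ge1/3$ at some path in $\mathcal M_{\rm fix}(S_0)$.*

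*(c) If $d\ge2$ and $S_0/S_{d-1}^*\to\infty$, then for large $n$ every estimator has $\mathbf P(\hat F\ne F)\ge1/3$ at some path in $\mathcal M_{\rm fix}(S_0)$.*

When $S_0\gg n^\beta$, even the uncertainty in the weights between two consecutive samples can swamp a typical observation. The estimator in (a) waits for the rare times at which all the neighbors of a vertex happen to be small.

The closest earlier ideas come from variance estimation with a rough mean. There, differences give the upper bound and moment matching gives the lower bound [WBCL08], and rare design configurations improve the rate [SGWH20].

### 6.1 Proof of the Upper Bound

Let $n_*=n\min\{1,(n^\beta/S_0)^d\}$, so that $n_*/\log p\to\infty$. Fix a small $\omega>0$. Below, $c_\omega$ denotes positive constants that may depend on $\omega$.

By A1 and A2, the derivatives of $\theta_{ij}$ up to order $\ell$ are bounded by $C$. So the functions $1/\theta_{ii}$ and $b^i_j=-\theta_{ij}/\theta_{ii}$ are equicontinuous, and they satisfy A2 up to a factor $C$. Take an interval of length $c_\omega$ containing $t_0$ on which they vary by at most $\omega$. Cut its sampling times into blocks of $m=d(\ell+1)+1$ consecutive indices.

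For a set $A$ of at most $d$ vertices, let $X_k=(Z_{kj})_{j\in A}$, and let $v\in\mathbb R^A$ be zero or a coordinate vector. Call a block *good for* $(A,v)$ if it has an index $k^*$ and coefficients $|u_k|\le1$, with $u_{k^*}=1$, such that
$$\sum_ku_kP(t_k)X_k=P(t_{k^*})\,v\quad\text{whenever }\deg P\le\ell,\qquad \sum_k|u_k|\,\|X_k\|\le\omega n^\beta.\tag{10}$$

**Claim 9.** *If $\omega n^\beta\ge2$, each block is good for $(A,v)$ with probability at least $c_\omega n_*/n$.*

*Proof.* The $m$ vectors $(t_k^aX_k)_{0\le a\le\ell}$ lie in a space of dimension less than $m$, so they are linearly dependent. Normalize a dependence by its largest coefficient. By Markov's inequality and the pigeonhole principle, there is a fixed index $k^*$ for which the following event has probability at least $1/(2m)$: the first condition in (10) can be met with $v=0$, and $\sum_k\|X_k\|\le2m\sqrt d\,S_0$.

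Let $\varepsilon=\min\{1/2,\ \omega n^\beta/(4m\sqrt d\,S_0)\}$, and replace $X_{k^*}$ by $v+\varepsilon X_{k^*}$. On the event above, the modified block is good for $(A,v)$, with coefficients $\varepsilon u_k$ for $k\ne k^*$.

It remains to compare the modified law with the true one. Let $\Omega$ be the inverse covariance of $X_{k^*}$. It is a Schur complement of $\Theta(t_{k^*})$, so $v^T\Omega v\le2$. Hence, for all $x$,
$$x^T\Omega x\le4+\varepsilon^{-2}(x-v)^T\Omega(x-v).$$
The density of $v+\varepsilon X_{k^*}$ is therefore at most $e^2\varepsilon^{-d}$ times that of $X_{k^*}$. So the original block is good with probability at least $e^{-2}\varepsilon^d/(2m)$. $\square$

By Chernoff's bound, at least $c_\omega n_*$ blocks are good, except with probability $e^{-c_\omega n_*}$. On each good block, choose $(k^*,u)$ as a measurable function of the $X_k$. For $i\notin A$ put $T=\sum_ku_kZ_{ki}$. Given all the $X_k$, these statistics are independent Gaussians. There are two cases.

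- If $A$ contains all neighbors of $i$, then $\operatorname{Var}(Z_{ki}\mid X_k)=1/\theta_{ii}(t_k)$. By Taylor's formula and (10), the conditional mean of $T$ is $\sum_ku_k\,b^i(t_k)^TX_k=b^i(t_0)^Tv+O(\omega)$.
- If $A$ misses a neighbor $j$, then at time $t_k$,
$$\operatorname{Var}(Z_{ki}\mid X_k)\ge\frac{\theta_{jj}}{\theta_{ii}\theta_{jj}-\theta_{ij}^2}\ge\frac1{\theta_{ii}}+\frac{\kappa^2}8.$$

Let $\hat\sigma^2(i,A)$ be the average of $T^2/\|u\|^2$ over the blocks good for $(A,0)$. Recall that $1\le\|u\|^2\le m$, and that the square of a Gaussian with variance at least $\sigma^2$ stochastically dominates $\sigma^2\chi_1^2$. By (4) and a union bound, the following holds except with probability $Cp^{d+1}e^{-c_\omega n_*}\to0$. In the first case,
$$|\hat\sigma^2(i,A)-1/\theta_{ii}(t_0)|\le C\omega,$$
and the average of $T$ over the blocks good for $(A,e_j)$ is within $C\omega$ of $b^i_j(t_0)$. In the second case,
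$$\hat\sigma^2(i,A)\ge1/\theta_{ii}(t_0)+\kappa^2/8-C\omega.$$

For small $\omega$, the neighborhood of $i$ is then the intersection of all $A$ with $\hat\sigma^2(i,A)\le\min_{A'}\hat\sigma^2(i,A')+\kappa^2/16$. The averages for this neighborhood give row $i$ of $\Theta(t_0)$ to within $C\omega$. Letting $\omega\to0$ slowly proves (a). $\square$

### 6.2 Proof of the Lower Bounds

The next lemma says that random regression coefficients can hide a unit of noise. It is proved in Appendix B.

**Lemma 10.** *Let $1\le r\le d$ and $\tau\ge1$. There are distributions $\mu_0,\mu_1$ of pairs $(y,w)\in[0,1]\times\{w\in\mathbb R^r:\|w\|\le1\}$ with the following property. For $s\in\{0,1\}$, draw $(y,w)\sim\mu_s$, then $X\sim N(0,(1+\tau^2y)^{-1}I_r)$, and an independent $\zeta\sim N(0,1)$. The two laws of $(X,\ \tau w^TX+s\zeta)$ are within $C\tau^{-r}$ in total variation.*

Take $r=d$ for (b) and $r=d-1$ for (c). For a small constant $c_3$, set
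$$\eta=c_3n^{-\beta},\qquad M=\frac{S_0}{4\sqrt d},\qquad \tau=\sqrt2\,M\eta.$$
The hypotheses give $\tau\to\infty$ and $n\tau^{-r}=o(\log p)$.

We build one component from a fair bit $s$. Draw $(y_k,w_k)$, $k\le n$, independently from $\mu_s$, and interpolate them by
$$(y(t),w(t))=\sum_k(y_k,w_k)\,\phi(nt-k)^2.$$
Let $(U,W)\in\mathbb R^r\times\mathbb R$ have the inverse covariance whose quadratic form is
$$\big(M^{-2}+2\eta^2y(t)\big)\|U\|^2+\frac{\big(W-(\mathbf 1+\eta w(t))^TU\big)^2}{1+s/2}.$$

For (b), the vertices are $W$ and the coordinates of $U$. The diagonal entry of $W$ is $1$ or $2/3$ according to $s$.

For (c), replace $W$ by the two vertices $(W\pm\bar W)/\sqrt2$, where $\bar W$ is an independent standard normal. The entry joining them is $-s/6$, so this edge is present exactly when $s=1$.

In both cases the component has $d+1$ vertices. For large $n$, its diagonal entries lie in $[1/2,2]$, and every off-diagonal entry other than $-s/6$ exceeds $1/6$ in absolute value. The variances are at most $4dM^2+3/2\le S_0^2$. Assumption A2 follows from (7) with $h=1/n$. Thus A1–A5 hold.

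At each sampling time, $X=U/M$ is distributed as in Lemma 10. Moreover, $\sqrt2(W-\mathbf 1^TU)$ is $\tau w^TX+s\zeta$ plus independent $N(0,2)$ noise. Given $s$, the $n$ observations are iid. So any guess of $s$ is wrong with probability at least
$$\tfrac12(1-C\tau^{-r})^n=\tfrac12p^{-o(1)}.$$

Take $q=\lfloor p/(d+1)\rfloor$ independent components, and fill the remaining vertices with independent standard normals. Since $p\le2(d+1)q$, the chance of guessing all $q$ bits is at most
$$\exp\big(-\tfrac12qp^{-o(1)}\big)\le e^{-1/2}+o(1)<2/3.$$
An estimate with error below $1/6$ in (b), or the correct graph in (c), would reveal every bit. $\square$

## 7 An Example

We now show that kernel smoothing of the covariance breaks down earlier than necessary when $\beta>1$. The cause is that averaging a rotating eigenvector inflates the small eigenvalues, an effect studied for rank tests in [RW23].

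Let $p=2$, let $g_k,\zeta_k$ be independent standard normals, and put
$$Z_{k1}=\tfrac12S_0\,g_k,\qquad Z_{k2}=(1+t_k/4)Z_{k1}+\zeta_k.$$
This path lies in $\mathcal M_{\rm fix}(S_0)$ for every $\beta$, and $\theta_{22}\equiv1$.

**Proposition 11.** *Let $\hat S=\sum_kw_kZ_kZ_k^T$, with nonrandom weights $0\le w_k\le1/2$ that sum to one. Let $\hat\Theta^{\rm ker}$ minimize $\operatorname{tr}(\Theta\hat S)-\log\det\Theta+\lambda\sum_{ij}|\theta_{ij}|$, where $\lambda\ge0$ may depend on the data. If $S_0/n\to\infty$, then $\hat\theta^{\rm ker}_{22}\stackrel P\to0$.*

*Proof.* Optimality along the ray through $\hat\Theta^{\rm ker}$ gives $\operatorname{tr}(\hat\Theta^{\rm ker}\hat S)\le2$. Let $R=\min_a\sum_kw_k(Z_{k2}-aZ_{k1})^2$. Then $\hat S\succeq R\,e_2e_2^T$, so $\hat\theta^{\rm ker}_{22}\le2/R$.

Split the indices into an initial segment $J_1$ and a final segment $J_2$, each of weight at least $1/4$. For any $a$, on one of these segments all the slopes $1+t_k/4$ are at distance at least $1/(8n)$ from $a$. Thus
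$$\sqrt R\ge\frac{S_0}{16n}\min_{j=1,2}\Big(\sum_{k\in J_j}w_kg_k^2\Big)^{1/2}-\Big(\sum_kw_k\zeta_k^2\Big)^{1/2}.$$
The last term is $O_P(1)$. By the exponential Markov inequality,
$$\mathbf P\Big(\sum_{k\in J_j}w_kg_k^2\le x\Big)\le e\prod_{k\in J_j}(1+2w_k/x)^{-1/2}\le e\sqrt{2x}.$$
Hence $R\to\infty$ in probability. $\square$

For instance, take $\beta=2$ and $S_0=n\log n$. The kernel estimator is then inconsistent, while Theorem 1 gives an error of order $n^{-2/5}(\log n)^{6/5}$.

## 8 Conclusions and Extensions

The constant variance bound of [ZLW08] can be relaxed to a power of $n$, but unlike in the iid case it cannot be dropped. For changing graphs in high dimensions we have found the minimax rate at every value of $S_0$. For fixed graphs we have found the threshold for consistent estimation.

Several questions remain. First, Theorem 4 requires $p\ge n^{1+\epsilon}$ and $d\ge4$, and a better rate may be possible when there are too few variables to supply fresh confounders. Second, for fixed graphs we locate the threshold for recovering the edge set alone only between $S_d^*$ and $S_{d-1}^*$. Third, we have treated $d$ as a constant, and our estimators search over all neighborhoods of size $d$.

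## A Proof of Lemma 5

The arrays $A$ and $B$ are each standard normal. Let $\mathcal R_\pi$ be the likelihood ratio of their joint law given $\pi$ to the product of their marginals. Let $\mathbf E_0$ denote expectation under that product, and let $\pi'$ be an independent copy of $\pi$. By Jensen's inequality,
$$I(A;B)\le\log\mathbf E_{\pi,\pi'}\mathbf E_0[\mathcal R_\pi\mathcal R_{\pi'}].$$

Consider two centered Gaussian laws with covariances $I+E$ and $I+E'$, where $\|E\|_2,\|E'\|_2<1$. The inner product of their likelihood ratios with respect to $N(0,I)$ is $\det(I-EE')^{-1/2}$. Let $\Pi$ be the permutation matrix of $\pi^{-1}\pi'$. Then
$$\mathbf E_0[\mathcal R_\pi\mathcal R_{\pi'}]=\prod_k\det(I-\rho_k^2\Pi)^{-1}=\prod_k\ \prod_{\text{cycles }O}\big(1-\rho_k^{2|O|}\big)^{-1}\le x^{\#\text{cycles}},$$
where $x=\prod_k(1-\rho_k^2)^{-1}$. For a uniform permutation,
$$\mathbf E\,x^{\#\text{cycles}}=\prod_{j=1}^q\Big(1+\frac{x-1}{j}\Big)\le e^{x(1+\log q)}.\qquad\square$$

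## B Proof of Lemma 10

Put $z=\tau^2\|X\|^2/2$. Given $(X,w)$, the variable $\tau w^TX+\zeta$ has the same law as $\tau w'^TX$, where $w'\sim N(w,(2z)^{-1}I_r)$. It therefore suffices to make the law of $(X,w')$ under $\mu_1$ close to the law of $(X,w)$ under $\mu_0$. We first do this with signed measures.

Let $\varrho=(1-\|w\|^2)_+$, and let $f$ be the probability density proportional to $\varrho^{4r}$. Put $f_j=(\nabla^2)^jf/(4^jj!)$, where $\nabla^2$ is the Laplacian. Then $|f_j|\le C\varrho^{4r-2j}$ for $0\le j\le r$. Taylor's formula for the heat semigroup gives
$$\Big\|f*N\big(0,(2z)^{-1}I_r\big)-\sum_{j=0}^{r-1}z^{-j}f_j\Big\|_{L^1}\le Cz^{-r}.\tag{11}$$

Let $g_a(y)=y^{a-1}/\Gamma(a)$ on $(0,1]$. For fixed $a>0$ and $z\ge1$,
$$\int_0^1e^{-yz}g_a(y)\,dy=z^{-a}+O(e^{-z/2}).\tag{12}$$
With $D_0$ the unit mass at $y=0$, define
$$\nu_1=\big(D_0(dy)+g_{1/2}(y)\,dy\big)f(w)\,dw,$$
$$\nu_0=\nu_1+\sum_{j=1}^{r-1}\big(g_j(y)+g_{j+1/2}(y)\big)f_j(w)\,dy\,dw,$$
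and let $\tilde\mu_s=(1+\tau^2y)^{-r/2}\nu_s$.

Let $\varphi$ be the standard normal density on $\mathbb R^r$. Under $\tilde\mu_s$, the pair $(X,w)$ has density $\varphi(x)\int e^{-yz}\nu_s(dy,w)$. Compare the density of $(X,w)$ under $\tilde\mu_0$ with that of $(X,w')$ under $\tilde\mu_1$. For $z\ge1$, (11) and (12) show that both equal
$$\varphi(x)\,(1+z^{-1/2})\sum_{j=0}^{r-1}z^{-j}f_j(w),$$
up to an error of at most $C\varphi(x)z^{-r}$ in $L^1(dw)$. For $z<1$, both have $L^1(dw)$ norm at most $C\varphi(x)$. Their total $L^1$ distance is thus at most
$$C\int_{\mathbb R^r}\min\{1,(\tau\|x\|)^{-2r}\}\,dx\le C\tau^{-r}.$$

It remains to remove the negative part of $\tilde\mu_0$. For $0<y\le1$ and $j\ge1$ we have $g_j+g_{j+1/2}\le Cy^{(j-1)/2}$. So, for $y>0$ and $\|w\|<1$, the density of $\nu_0$ is at least
$$y^{-1/2}\varrho^{4r}\Big(c-C\sum_{j=1}^{r-1}\big(y^{1/2}\varrho^{-2}\big)^j\Big).$$
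It can be negative only where $\varrho^2\le Cy^{1/2}$, and there it is at least $-C\varrho^{2r}\ge-Cy^{r/2}$. Since $(1+\tau^2y)^{-r/2}\le\tau^{-r}y^{-r/2}$, the negative part of $\tilde\mu_0$ has mass at most $C\tau^{-r}$. Deleting it changes the $L^1$ distance by at most this amount.

Both measures are now positive, and each has mass at least one because of the component at $y=0$. Normalizing them to probability measures $\mu_0,\mu_1$ at most doubles the distance. $\square$
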